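\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Finite Kernel Ensembles, Implicit Regularization\\
and the Optimality of Determinantal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridgeless kernel regressors trained on subsets drawn from a Determinantal Point Process (DPP) average to Kernel Ridge Regression (KRR), and Schreurs, Fanuel and Suykens obtained a related formula for kDPPs. Both statements describe an infinite ensemble. We strengthen them to ensembles of any size $m$, with arbitrary labels. For a DPP, the expected KRR objective of the ensemble is within a factor $1+\nu/m$ of its minimum, and a kDPP obeys a similar bound with an explicit bias. The integer $\nu$ depends only on the spectrum and can be much smaller than the subset size. For every spectrum, in the worst case over eigenvectors, it is optimal within a factor two among all subset distributions with the same mean regressor. At high accuracy, no subset distribution at all improves on the DPP by more than a constant factor. We also find the exact constant when the smallest eigenvalue tends to zero.
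\end{abstract}

\section{Introduction}

Determinantal sampling gives exact formulas for the mean of many subsampled estimators; see the survey~\cite{DM21}. In particular, interpolating the data on a DPP sample amounts, on average, to adding a ridge penalty~\cite{DLM20,FSS20,MDK20}. Schreurs, Fanuel and Suykens~\cite{SFS20} computed the corresponding mean for kDPPs, which have a fixed size, and bounded it from one side by a ridge resolvent. Equivalent mean formulas appear in~\cite{RK20,BBC20}, and sharper one-sided estimates, based on an inequality of~\cite{GS12}, are used in~\cite{BBC20,DY24}. The asymptotic agreement of kDPPs with DPPs is studied in~\cite{BAT19}. The method proposed in~\cite{SFS20} averages finitely many interpolators, and the mean formulas do not say how many are needed.

We answer this question in the worst case for each spectrum of the kernel matrix. Theorems~\ref{thm:dpp} and~\ref{thm:kdpp} compare a finite ensemble with KRR. They follow from a second-moment counterpart of the mean formula, Theorem~\ref{thm:second}, and Section~\ref{sec:lower} gives matching lower bounds.

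Three earlier lines of work are close to ours. First, for least squares with $k$ features, an average of $m$ volume-sampled interpolators has expected loss at most $1+k/m$ times the optimum~\cite{DW18}; see also~\cite{EZ60,KL22}. This corresponds to a kernel matrix of rank $k$, where no regularization takes place. Second, Belhadji, Bardenet and Chainais~\cite{BBC23} bound the mean-square error of one interpolator under continuous volume sampling, for noiseless targets in the reproducing kernel Hilbert space. They split the spectrum into a head and a tail, as we also do, and obtain the rate $k^{-a^2/(a+1)}$ for eigenvalues of order $\ell^{-a}$. In the notation below their bound is proportional to $\bm y^\top K^{-1}\bm y$, which diverges for noisy labels as $K$ becomes singular. Ours is proportional to the optimal KRR objective, which never exceeds $\|\bm y\|^2$. Third, Rhee~\cite{Rhe26} studies ridge fits on determinantal subsets, with the variance normalized by the same optimal objective. The sharp constants there concern leave-one-out sampling and special designs, such as replicated coordinates and equiangular tight frames.

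\paragraph{Ensembles of ridgeless regressors.}
Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\cH$, and let $(x_i,y_i)_{i\in[n]}$ be the data, with $n\geq2$. We assume only that $K=[\kappa(x_i,x_j)]_{i,j}\succ0$. Write $K=\sum_\ell\lambda_\ell\bm v_\ell\bm v_\ell^\top$ with $\lambda_1\geq\dots\geq\lambda_n$ and $V=[\bm v_1,\dots,\bm v_n]$ orthogonal. For $\cC\subseteq[n]$, let $C$ consist of the corresponding columns of $\I$, and put
\[
M_\cC=CK_{\cC\cC}^{-1}C^\top,\qquad R_\cC=\I-KM_\cC,\qquad P_\cC=K^{1/2}M_\cC K^{1/2},
\]
with $M_\emptyset=0$. The minimum-norm interpolator on $\cC$ is $f_\cC(x)=\bm k_x^\top M_\cC\bm y$, where $\bm k_x=[\kappa(x,x_i)]_i$. Its residual on the whole dataset is $R_\cC\bm y$, and $P_\cC$ is an orthogonal projector. The ensemble is $\bar f_m=\frac1m\sum_{i=1}^mf_{\cC_i}$, with $\cC_1,\dots,\cC_m$ independent and identically distributed. We evaluate it by the KRR objective
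\[
F_\alpha(f)=\sum_{i=1}^n(y_i-f(x_i))^2+\alpha\|f\|_\cH^2 .
\]
The minimizer is $f^\star(x)=\bm k_x^\top(K+\alpha\I)^{-1}\bm y$ and the minimum is $F^\star_\alpha=\alpha\bm y^\top(K+\alpha\I)^{-1}\bm y$. Moreover,
\begin{equation}\label{eq:excess}
F_\alpha(f)-F_\alpha^\star=\|f-f^\star\|_\alpha^2,\qquad\text{where }\|g\|_\alpha^2=\sum_{i=1}^ng(x_i)^2+\alpha\|g\|_\cH^2 .
\end{equation}
The labels are fixed throughout, and expectations are over the subsets.

\paragraph{Determinantal sampling.}
Let $e_j$ be the $j$-th elementary symmetric polynomial, with $e_0=1$ and $e_j=0$ if $j$ is negative or exceeds the number of variables. For a matrix, it is evaluated at the eigenvalues and equals the sum of the principal minors of order $j$. Both processes that we consider have the form $\Pr(\cC)=c_{|\cC|}\det K_{\cC\cC}$, with
\[
c_j=\frac{\alpha^{-j}}{\det(\I+K/\alpha)}\ \text{ for }DPP(K/\alpha),\qquad
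c_j=\frac{\bm 1_{j=k}}{e_k(\bm\lambda)}\ \text{ for }kDPP(K).
\]
Here $\alpha>0$ and $1\leq k\leq n-1$. As in the spectral sampling algorithm~\cite{KT12}, we associate with either process a random set $\cJ\subseteq[n]$ of eigenvalue indices, with law $\Pr(\cJ)=c_{|\cJ|}\prod_{j\in\cJ}\lambda_j$. Let $\bm\lambda_{\hat\ell}$ denote $\bm\lambda$ without its $\ell$-th entry. Then
\[
q_\ell:=\Pr(\ell\notin\cJ)=\frac{\rho_\ell}{\lambda_\ell+\rho_\ell},\qquad
\rho_\ell=\begin{cases}\alpha&\text{for }DPP(K/\alpha),\\
e_k(\bm\lambda_{\hat\ell})/e_{k-1}(\bm\lambda_{\hat\ell})&\text{for }kDPP(K),\end{cases}
\]
and we set $p_\ell=1-q_\ell$. For the DPP, the events $\{\ell\in\cJ\}$ are independent and the expected subset size is $d(\alpha)=\Tr\big(K(K+\alpha\I)^{-1}\big)$. We will use Newton's inequality in the weak form $e_{j-1}e_{j+1}\leq e_j^2$, for nonnegative variables.

\section{Main results}

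\subsection{Implicit regularization by a finite DPP ensemble}

Our starting point is the following known identity, proved in~\cite{FSS20,MDK20} for DPPs and in~\cite[Corollary~1]{SFS20} for kDPPs. It is also the case $s=1$ of Lemma~\ref{lem:minors} below.

\begin{theorem}[Mean formula]\label{thm:mean}
For either process, $\E[M_\cC]=\sum_\ell(\lambda_\ell+\rho_\ell)^{-1}\bm v_\ell\bm v_\ell^\top$. Equivalently,
\[
\bar P:=\E[P_\cC]=\sum_\ell p_\ell\bm v_\ell\bm v_\ell^\top,\qquad
\bar R:=\E[R_\cC]=\sum_\ell q_\ell\bm v_\ell\bm v_\ell^\top .
\]
\end{theorem}

The same numbers $q_\ell$ determine how fast an ensemble approaches this mean. Define
\begin{equation}\label{eq:nu}
S_r=q_1+\dots+q_r,\qquad \nu_\ell=\min\{r\geq1:S_r\geq q_\ell\}\leq\ell,\qquad \nu=\nu_n .
\end{equation}
For the DPP, $\nu$ is the least $r$ such that $\sum_{j\leq r}(\lambda_j+\alpha)^{-1}\geq(\lambda_n+\alpha)^{-1}$.

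\begin{theorem}[Optimal ensemble size]\label{thm:dpp}
Fix $\alpha>0$ and a spectrum $\bm\lambda$. Let $\nu$ and $q_n$ be those of $DPP(K/\alpha)$, and let
\[
\gamma=\sum_{r=0}^{n-1}\ \prod_{j=1}^r\frac{\lambda_j}{\lambda_j+\alpha}.
\]
\begin{enumerate}
\item[(i)] For every $K$ with spectrum $\bm\lambda$, every $\bm y$ and every $m\geq1$, subsets drawn from $DPP(K/\alpha)$ give
\[
\E[F_\alpha(\bar f_m)]\leq\Big(1+\frac{\min(\nu,\gamma)}{m}\Big)F^\star_\alpha .
\]
In particular, $m\geq\nu/\varepsilon$ suffices for a factor $1+\varepsilon$.
\item[(ii)] Suppose that $\nu\geq8$ and $0<\varepsilon\leq q_n/(8\nu)$. There is a matrix $K$ with spectrum $\bm\lambda$ for which the following holds. If any distribution on subsets of $[n]$ gives $\E[F_\alpha(\bar f_m)]\leq(1+\varepsilon)F_\alpha^\star$ for all $\bm y$, then $m\geq\nu/(7\varepsilon)$.
\end{enumerate}
\end{theorem}

Letting $m\to\infty$ in (i) returns the identity $\E[f_\cC]=f^\star$. The distribution in (ii) may depend on $K$, $\alpha$ and $\varepsilon$, and its subsets may have any size. Thus (ii) covers uniform and leverage score sampling. We prove (i) in Section~\ref{sec:second} and (ii) in Section~\ref{sec:lower}, where we also show that $\gamma$ is the exact worst-case constant as $\lambda_n\to0$.

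\subsection{The corresponding result for kDPP ensembles}

A kDPP applies a different ridge $\rho_\ell$ to each eigenvector, so we first choose a single parameter to compare with. Put
\[
\alpha_j=\frac{e_j(\bm\lambda)}{e_{j-1}(\bm\lambda)}\quad(1\leq j\leq n),\qquad \delta=1-\frac{\alpha_{k+1}}{\alpha_k}.
\]
The next proposition collects elementary consequences of Newton's inequality. Its estimate for $d(\alpha_j)$ is a form of Darroch's rule for the mode of a sum of Bernoulli variables~\cite{Dar64}.

\begin{proposition}\label{prop:mean}
Let $\cC\sim kDPP(K)$. For all $\ell$, we have $\alpha_{k+1}\leq\rho_\ell\leq\alpha_k\leq\lambda_\ell+\rho_\ell$, and hence
\begin{equation}\label{eq:sandwich}
(K+\alpha_k\I)^{-1}\preceq\E[M_\cC]\preceq(K+\alpha_{k+1}\I)^{-1}.
\end{equation}
Furthermore, $j-1\leq d(\alpha_j)\leq j$ for $1\leq j\leq n$, and
\begin{equation}\label{eq:delta}
0\leq\delta<1,\qquad \delta\sum_{\ell=1}^n\frac{\alpha_k\lambda_\ell}{(\lambda_\ell+\alpha_k)^2}\leq2 .
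\end{equation}
\end{proposition}

\begin{proof}
Write $\hat e_j=e_j(\bm\lambda_{\hat\ell})$, so that $e_j(\bm\lambda)=\hat e_j+\lambda_\ell\hat e_{j-1}$. After clearing denominators, $\rho_\ell\leq\alpha_k$ becomes $\hat e_{k-2}\hat e_k\leq\hat e_{k-1}^2$, and $\alpha_{k+1}\leq\rho_\ell$ becomes $\hat e_{k-1}\hat e_{k+1}\leq\hat e_k^2$. Also, $\lambda_\ell+\rho_\ell=e_k(\bm\lambda)/\hat e_{k-1}\geq\alpha_k$. Theorem~\ref{thm:mean} now gives \eqref{eq:sandwich}.

Since $\sum_\ell p_\ell=k$, we get $d(\alpha_k)\leq k\leq d(\alpha_{k+1})$ for every $1\leq k\leq n-1$. Together with $0\leq d\leq n$, this bounds each $d(\alpha_j)$. Finally, \eqref{eq:delta} follows from $0<\alpha_{k+1}\leq\alpha_k$ and
\[
2\geq d(\alpha_{k+1})-d(\alpha_k)=\sum_\ell\frac{\delta\alpha_k\lambda_\ell}{(\lambda_\ell+\alpha_k)(\lambda_\ell+\alpha_{k+1})}.\qedhere
\]
\end{proof}

The largest element of a $k$-subset of $[n]$ is at least $k$, so $\alpha_k\leq\sum_{i\geq k}\lambda_i$. The left side of \eqref{eq:sandwich} therefore implies Proposition~1 of~\cite{SFS20}, and the right side bounds every direction from above.

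\begin{theorem}[Finite kDPP ensembles]\label{thm:kdpp}
For every $K\succ0$, every $\bm y$ and every $m\geq1$, subsets drawn from $kDPP(K)$ give
\[
\E[F_{\alpha_k}(\bar f_m)]\leq\Big(1+\delta^2+\frac{\nu+\delta}{m}\Big)F^\star_{\alpha_k},
\]
where $\nu$ is defined by \eqref{eq:nu} for this process.
\end{theorem}

\begin{remark}[Size of $\nu$]\label{rem:size}
Let $\beta=\alpha$ for the DPP and $\beta=\alpha_{k+1}$ for the kDPP. Then
\[
\nu\leq\lceil\E|\cC|\rceil+1\qquad\text{and}\qquad\nu\leq2+\sqrt{\Tr(K)/\beta}.
\]
Indeed, $\nu\leq n$ always, and $\nu\leq r$ whenever $S_r\geq1$. The first bound follows from $S_r\geq r-\sum_\ell p_\ell=r-\E|\cC|$. For the second, $1/q_j\leq1+\lambda_j/\beta$ and the Cauchy--Schwarz inequality give $S_r\geq r^2/(r+\Tr(K)/\beta)$. This is at least $1$ when $r\geq1+\sqrt{\Tr(K)/\beta}$.
\end{remark}

\subsection{The second moment of the residual}\label{sec:second}

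In this section $\cC$ follows either process. Let
\[
\tau=\min\{j\geq1:j\notin\cJ\}
\]
be the first index missing from $\cJ$. Jensen's inequality gives $\E[R_\cC^\top R_\cC]\succeq\bar R^2$. An upper bound is less evident, because $R_\cC$ is an oblique projector whose norm can be arbitrarily large.

\begin{theorem}[Second moment]\label{thm:second}
For every $K\succ0$,
\begin{align}
\E[R_\cC^\top R_\cC]&\preceq\sum_{\ell=1}^n\E[\tau\,\bm 1_{\ell\notin\cJ}]\,\bm v_\ell\bm v_\ell^\top,\label{eq:tau}\\
\E[R_\cC^\top R_\cC]&\preceq\nu\,\E[R_\cC],\label{eq:global}\\
\E[R_\cC^\top R_\cC]&\preceq2\sum_{\ell=1}^n\nu_\ell\,q_\ell\,\bm v_\ell\bm v_\ell^\top.\label{eq:local}
\end{align}
\end{theorem}

The proof uses three lemmas. Write $Q_\cA=\sum_{j\in\cA}\bm v_j\bm v_j^\top$ for $\cA\subseteq[n]$, and $Q_r=Q_{[r]}$. The first lemma extends the rank-one computation of~\cite[Lemma~1]{SFS20} to higher rank. It is a variant of the identities for expected minors in~\cite{DLM20,KL22}.

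\begin{lemma}\label{lem:minors}
For every $Z\in\mathbb R^{n\times s}$, we have $\E\det(Z^\top P_\cC Z)=\E\det(Z^\top Q_\cJ Z)$.
\end{lemma}

\begin{proof}
Let $B=K+tK^{1/2}ZZ^\top K^{1/2}$. By the matrix determinant lemma,
\begin{align*}
\det B_{\cC\cC}&=\det(K_{\cC\cC})\det(\I_s+tZ^\top P_\cC Z),\\
\det(V^\top BV)_{\cJ\cJ}&=\Big(\prod_{j\in\cJ}\lambda_j\Big)\det(\I_s+tZ^\top Q_\cJ Z).
\end{align*}
Summing either left side over all subsets of size $i$ gives $e_i(B)$. Multiply by $c_i$, sum over $i$, and compare the coefficients of $t^s$.
\end{proof}

The second lemma is the main step. It controls the fluctuation of the interpolator along the $r$ leading eigenvectors by a single minor of order $r+1$. For $\bm w\in\mathbb R^n$, put $w_\ell=\bm v_\ell^\top\bm w$ and
\[
D_r(\bm w)=\E\|Q_r(P_\cC-\bar P)\bm w\|^2 .
\]

\begin{lemma}\label{lem:head}
For $1\leq r\leq n$,
\begin{align}
D_r(\bm w)&\leq D_n(\bm w)=\sum_\ell p_\ell q_\ell w_\ell^2,\label{eq:total}\\
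D_r(\bm w)&\leq\sum_{\ell\leq r}p_\ell q_\ell w_\ell^2+\sum_{\ell>r}\Pr(\tau\leq r,\ \ell\in\cJ)\,w_\ell^2.\label{eq:head}
\end{align}
\end{lemma}

\begin{proof}
Since $P_\cC$ is an orthogonal projector, $\E\|P_\cC\bm w\|^2=\sum_\ell p_\ell w_\ell^2$. Subtracting $\|\bar P\bm w\|^2$ gives \eqref{eq:total}, which is also \eqref{eq:head} for $r=n$.

For $r<n$, let $Z=[\bm v_1,\dots,\bm v_r,\bm w]$ and $Y=[\bm v_1,\dots,\bm v_r,P_\cC\bm w]$. We have $0\preceq P_\cC\preceq\I$ and $P_\cC Y=P_\cC Z$. Hence, for every $\cC$,
\[
\|(\I-Q_r)P_\cC\bm w\|^2=\det(Y^\top Y)\geq\det(Y^\top P_\cC Y)=\det(Z^\top P_\cC Z).
\]
The Gram determinant $\det(Z^\top Q_\cJ Z)$ vanishes unless $[r]\subseteq\cJ$, that is, unless $\tau>r$. In that case it equals $\sum_{\ell>r,\,\ell\in\cJ}w_\ell^2$. Lemma~\ref{lem:minors} therefore gives
\[
\E\|Q_rP_\cC\bm w\|^2\leq\sum_\ell p_\ell w_\ell^2-\sum_{\ell>r}\Pr(\tau>r,\ \ell\in\cJ)\,w_\ell^2 .
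\]
Subtracting $\|Q_r\bar P\bm w\|^2=\sum_{\ell\leq r}p_\ell^2w_\ell^2$ proves \eqref{eq:head}.
\end{proof}

The third lemma will remove all ratios of eigenvalues from the estimates.

\begin{lemma}\label{lem:swap}
Let $j<\ell$ and $t_{j\ell}=\Pr(j\notin\cJ,\ \ell\in\cJ)$. Then
\begin{align}
\lambda_j\Pr(\tau=j,\ \ell\in\cJ)&=\lambda_\ell\Pr(\tau>j,\ \ell\notin\cJ),\label{eq:swaptau}\\
(\lambda_j-\lambda_\ell)\,t_{j\ell}&=\lambda_\ell\,(q_\ell-q_j),\label{eq:swap}\\
t_{j\ell}&\geq q_jp_\ell.\label{eq:neg}
\end{align}
In particular, $q_1\leq\dots\leq q_n$.
\end{lemma}

\begin{proof}
If a set contains $\ell$ but not $j$, replacing $\ell$ by $j$ preserves its size and multiplies its probability by $\lambda_j/\lambda_\ell$. This operation maps $\{\tau=j,\ \ell\in\cJ\}$ bijectively onto $\{\tau>j,\ \ell\notin\cJ\}$, which proves \eqref{eq:swaptau}. It also shows that $t'=\Pr(j\in\cJ,\ \ell\notin\cJ)$ equals $t_{j\ell}\lambda_j/\lambda_\ell$. As $t'-t_{j\ell}=q_\ell-q_j$, we obtain \eqref{eq:swap}. Finally,
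\[
t_{j\ell}-q_jp_\ell=t_{j\ell}\,t'-\Pr(j,\ell\in\cJ)\Pr(j,\ell\notin\cJ).
\]
For the DPP this is zero. For the kDPP it is a positive multiple of $e_{k-1}^2-e_{k-2}e_k$, evaluated at $\bm\lambda$ without $\lambda_j$ and $\lambda_\ell$, and so it is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Given $\bm y$, let $\bm w=K^{-1/2}\bm y$ and $\tilde y_\ell=\bm v_\ell^\top\bm y=\sqrt{\lambda_\ell}\,w_\ell$. Then $R_\cC\bm y=K^{1/2}(\I-P_\cC)\bm w$. With $\lambda_{n+1}=0$ we have $K=\sum_r(\lambda_r-\lambda_{r+1})Q_r$, and so
\[
\E\|R_\cC\bm y\|^2=\sum_\ell q_\ell^2\tilde y_\ell^2+\sum_{r=1}^n(\lambda_r-\lambda_{r+1})D_r(\bm w).
\]
Suppose that some $\omega\geq1$ and numbers $g_{r\ell}$ satisfy, for all $r$,
\begin{equation}\label{eq:hyp}
D_r(\bm w)\leq\omega\Big(\sum_{\ell\leq r}p_\ell q_\ell w_\ell^2+\sum_{\ell>r}g_{r\ell}w_\ell^2\Big).
\end{equation}
Since $\sum_{r\geq\ell}(\lambda_r-\lambda_{r+1})=\lambda_\ell$ and $q_\ell^2+p_\ell q_\ell=q_\ell$, it follows that
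\[
\E\|R_\cC\bm y\|^2\leq\omega\sum_\ell T_\ell\,\tilde y_\ell^2,\qquad
T_\ell=q_\ell+\frac1{\lambda_\ell}\sum_{r<\ell}(\lambda_r-\lambda_{r+1})g_{r\ell}.
\]

By \eqref{eq:head}, we may take $\omega=1$ and $g_{r\ell}=\sum_{j\leq r}\Pr(\tau=j,\ \ell\in\cJ)$. Exchanging the sums and using \eqref{eq:swaptau}, we find
\[
T_\ell=q_\ell+\sum_{j<\ell}\frac{\lambda_j-\lambda_\ell}{\lambda_\ell}\Pr(\tau=j,\ \ell\in\cJ)
\leq\sum_{j=0}^{\ell-1}\Pr(\tau>j,\ \ell\notin\cJ)=\E[\tau\,\bm 1_{\ell\notin\cJ}],
\]
because $\tau\leq\ell$ when $\ell\notin\cJ$. This proves \eqref{eq:tau}.

For the other two bounds, choose integers $u_\ell\in[n]$ with $S_{u_\ell}\geq q_\ell$, and set $g_{r\ell}=\sum_{j\leq\min(r,u_\ell)}t_{j\ell}$ for $r<\ell$. By \eqref{eq:swap},
\[
T_\ell=q_\ell+\sum_{j\leq\min(\ell-1,\,u_\ell)}(q_\ell-q_j)\leq u_\ell\,q_\ell .
\]
Indeed, $T_\ell\leq\ell q_\ell$ if $\ell\leq u_\ell$, and $T_\ell=(u_\ell+1)q_\ell-S_{u_\ell}$ otherwise. It remains to check \eqref{eq:hyp}. The union bound and \eqref{eq:neg} give, respectively,
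\[
g_{r\ell}\geq\Pr(\tau\leq r,\ \ell\in\cJ)\quad\text{if }r<u_\ell,\qquad\quad
g_{r\ell}\geq p_\ell S_{u_\ell}\geq p_\ell q_\ell\quad\text{if }r\geq u_\ell .
\]

Take first $u_\ell=\nu$ for all $\ell$, which is allowed since $S_\nu\geq q_n\geq q_\ell$. Then \eqref{eq:hyp} holds with $\omega=1$, by \eqref{eq:head} for $r<\nu$ and by \eqref{eq:total} for $r\geq\nu$. This proves \eqref{eq:global}.

Take next $u_\ell=\nu_\ell$. For each $r$, write $\bm w=\bm w'+\bm w''$, where $\bm w'$ keeps the components $w_\ell$ with $\nu_\ell\leq r$. These include all $\ell\leq r$. We have $D_r(\bm w)\leq2D_r(\bm w')+2D_r(\bm w'')$. Applying \eqref{eq:total} to $\bm w'$ and \eqref{eq:head} to $\bm w''$ gives \eqref{eq:hyp} with $\omega=2$, which proves \eqref{eq:local}.
\end{proof}

We can now return to ensembles.

\begin{proof}[Proof of Theorem~\ref{thm:dpp}(i) and Theorem~\ref{thm:kdpp}]
Set $\alpha=\alpha_k$ in the case of the kDPP. By \eqref{eq:excess} and independence,
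\begin{equation}\label{eq:bv}
\E[F_\alpha(\bar f_m)]-F_\alpha^\star=\|\E f_\cC-f^\star\|_\alpha^2+\frac1m\E\|f_\cC-\E f_\cC\|_\alpha^2 .
\end{equation}
Keep the notation $\bm w$ and $\tilde y_\ell$. By \eqref{eq:total}, $\E\|f_\cC-\E f_\cC\|_\cH^2=D_n(\bm w)=\sum_\ell q_\ell\tilde y_\ell^2/(\lambda_\ell+\rho_\ell)$. The total variance of the fitted values is $\E\|R_\cC\bm y\|^2-\sum_\ell q_\ell^2\tilde y_\ell^2$. Therefore
\begin{equation}\label{eq:var}
\E\|f_\cC-\E f_\cC\|_\alpha^2=\E\|R_\cC\bm y\|^2+\sum_\ell\frac{\alpha-\rho_\ell}{\lambda_\ell+\rho_\ell}\,q_\ell\tilde y_\ell^2 .
\end{equation}

For the DPP we have $\rho_\ell=\alpha$ and $\E f_\cC=f^\star$, so that
\begin{equation}\label{eq:exact}
\E[F_\alpha(\bar f_m)]=F_\alpha^\star+\frac1m\E\|R_\cC\bm y\|^2,\qquad F_\alpha^\star=\bm y^\top\bar R\bm y .
\end{equation}
By independence, $\E[\tau\bm 1_{\ell\notin\cJ}]=q_\ell\sum_{r=0}^{\ell-1}p_1\cdots p_r\leq\gamma q_\ell$. Theorem~\ref{thm:dpp}(i) now follows from \eqref{eq:tau} and \eqref{eq:global}.

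For the kDPP, put $h_\ell=\alpha/(\lambda_\ell+\alpha)$, so that $F_\alpha^\star=\sum_\ell h_\ell\tilde y_\ell^2$. Proposition~\ref{prop:mean} gives $q_\ell\leq h_\ell$, $\alpha\leq\lambda_\ell+\rho_\ell$ and $0\leq\alpha-\rho_\ell\leq\delta\alpha$. By \eqref{eq:global}, the right side of \eqref{eq:var} is then at most $(\nu+\delta)F_\alpha^\star$. By Theorem~\ref{thm:mean}, the bias term in \eqref{eq:bv} equals
\[
\sum_\ell\lambda_\ell(\lambda_\ell+\alpha)\Big(\frac1{\lambda_\ell+\rho_\ell}-\frac1{\lambda_\ell+\alpha}\Big)^2\tilde y_\ell^2
=\sum_\ell\Big(1-\frac{\rho_\ell}\alpha\Big)^2\frac{\lambda_\ell\,\alpha}{(\lambda_\ell+\rho_\ell)^2}\,h_\ell\tilde y_\ell^2\leq\delta^2F_\alpha^\star .\qedhere
\]
\end{proof}

\subsection{Lower bounds for arbitrary sampling}\label{sec:lower}

The mean of $R_\cC$ fixes the probability that each data point is left out. If points are rarely left out, the residual is supported on few of them and must be large there. This argument applies to any sampling method.

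\begin{proposition}\label{prop:lower}
Fix a spectrum $\bm\lambda$, one of the two processes, and $\ell\in[n]$. There is a matrix $K$ with spectrum $\bm\lambda$ such that every random subset $\cC$ satisfying the mean formula of Theorem~\ref{thm:mean} obeys
\[
\E\|R_\cC\bm v_\ell\|^2\geq\tfrac12\,\nu_\ell\,q_\ell .
\]
\end{proposition}

Hence, for every spectrum, the constant in \eqref{eq:global} is optimal within a factor two, and each coefficient in \eqref{eq:local} is optimal within a factor four.

\begin{proof}
Let $u=\nu_\ell\leq\ell$. Choose $K$ block diagonal, with a first block of size $u$ whose eigenvalues are $\lambda_1,\dots,\lambda_{u-1},\lambda_\ell$, and with $\bm v_\ell=u^{-1/2}(1,\dots,1,0,\dots,0)^\top$ supported on this block. By the minimality of $u$,
\begin{equation}\label{eq:block}
\sum_{i\leq u}\bar R_{ii}=S_{u-1}+q_\ell<2q_\ell .
\end{equation}
Let $\cC$ be any random subset, and put $G=\E[R_\cC]$ and $N=|[u]\setminus\cC|$. Row $i$ of $R_\cC$ vanishes if $i\in\cC$, and column $i$ of $M_\cC$ vanishes if $i\notin\cC$. Thus $(R_\cC)_{ii}=\bm 1_{i\notin\cC}$ and $\E N=\sum_{i\leq u}G_{ii}$. Since $R_\cC\bm v_\ell$ vanishes on $\cC$, we have $|\bm v_\ell^\top R_\cC\bm v_\ell|\leq\sqrt{N/u}\,\|R_\cC\bm v_\ell\|$. Taking expectations and applying the Cauchy--Schwarz inequality gives
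\begin{equation}\label{eq:cs}
u\,(\bm v_\ell^\top G\bm v_\ell)^2\leq\Big(\sum_{i\leq u}G_{ii}\Big)\,\E\|R_\cC\bm v_\ell\|^2 .
\end{equation}
If $G=\bar R$, the left side is $uq_\ell^2$, and \eqref{eq:block} completes the proof.
\end{proof}

An accurate ensemble satisfies the mean formula approximately, and this is enough for the same argument.

\begin{proof}[Proof of Theorem~\ref{thm:dpp}(ii)]
Take the matrix above for the DPP and $\ell=n$. Write $q=q_n$, $\bar R=\alpha(K+\alpha\I)^{-1}$, and let $G$ be the mean of $R_\cC$ under the given distribution. Identity \eqref{eq:bv} holds for any distribution. Keeping only the fitted values in it, we get
\begin{equation}\label{eq:assumed}
\|(G-\bar R)\bm y\|^2+\frac1m\E\|(R_\cC-G)\bm y\|^2\leq\varepsilon\,\bm y^\top\bar R\bm y\qquad\text{for all }\bm y .
\end{equation}
Coordinate vectors $\bm y$ give $G_{ii}\leq\bar R_{ii}+(\varepsilon\bar R_{ii})^{1/2}$. By \eqref{eq:block} and $\varepsilon\leq q/(8\nu)$,
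\[
\sum_{i\leq\nu}G_{ii}\leq2q+\sqrt{2\varepsilon\nu q}\leq\tfrac52\,q .
\]
The choice $\bm y=\bm v_n$ gives $\|G\bm v_n-q\bm v_n\|\leq\sqrt{\varepsilon q}\leq q/8$, as $\nu\geq8$. From \eqref{eq:cs} and $q\leq1\leq\nu/8$, we obtain
\[
\E\|(R_\cC-G)\bm v_n\|^2\geq\frac{\nu(7q/8)^2}{5q/2}-\Big(\frac{9q}8\Big)^2\geq\Big(\frac{49}{160}-\frac{81}{512}\Big)\nu q\geq\frac{\nu q}7 .
\]
By \eqref{eq:assumed}, the left side is at most $m\varepsilon q$.
\end{proof}

\begin{remark}[Lower bound in probability]
The obstruction is not due only to rare subsets. Take the matrix of Proposition~\ref{prop:lower} with $\ell=n$, sample from the corresponding process, let $\bm y=\bm v_n$, and suppose $p_n\leq1/8$. Let $\bar{\bm r}$ be the residual of $\bar f_m$. By \eqref{eq:block}, the expected number of its nonzero entries in $[\nu]$ is less than $2m$. Also, $1-\bm v_n^\top\bar{\bm r}=\frac1m\sum_i\bm v_n^\top P_{\cC_i}\bm v_n$ is nonnegative with mean $p_n$. By Markov's inequality, with probability at least $1/2$ there are at most $8m$ such entries and $\bm v_n^\top\bar{\bm r}\geq1/2$. On this event $F_\alpha(\bar f_m)\geq\|\bar{\bm r}\|^2\geq\nu/(32m)$, whereas $F_\alpha^\star\leq1$. Independence of the subsets was not used.
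\end{remark}

For nearly singular matrices, the last coefficient of \eqref{eq:tau} is exact.

\begin{proposition}\label{prop:exact}
Fix $\lambda_1\geq\dots\geq\lambda_{n-1}>0$ and one of the two processes, with $\alpha$ or $k$ fixed. Then
\[
\lim_{\lambda_n\to0}\ \sup_V\ \E\|R_\cC\bm v_n\|^2=\lim_{\lambda_n\to0}\E[\tau\,\bm 1_{n\notin\cJ}],
\]
where the supremum is over orthogonal $V$ and $K=V\diag(\bm\lambda)V^\top$.
\end{proposition}

The proof is in Appendix~\ref{app:exact}. For the DPP, the limit equals $\gamma$ and $q_n\to1$. By \eqref{eq:exact}, no constant smaller than $\gamma$ that depends only on $\alpha,\lambda_1,\dots,\lambda_{n-1}$ is valid in Theorem~\ref{thm:dpp}(i), for any value of $m$.

\begin{remark}[Scope]
The lower bounds are worst cases over positive definite matrices with a given spectrum, and the matrix depends on $\alpha$ or $k$. A particular kernel and dataset may need a smaller ensemble. We do not determine the exact constant for fixed $\lambda_n>0$, and Theorem~\ref{thm:dpp}(ii) makes no claim about biased sampling when $\varepsilon>q_n/(8\nu)$.
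\end{remark}

\section{Examples}

\paragraph{Bounded kernels.}
Suppose that $\kappa(x,x)\leq1$, as for the Gaussian and Laplace kernels, and write $\alpha=n\mu$. By Remark~\ref{rem:size}, a DPP ensemble of size $m\geq(2+\mu^{-1/2})/\varepsilon$ reaches the KRR objective within a factor $1+\varepsilon$ in expectation. This holds for any number of points, any dimension and any labels. The subsets themselves can have expected size of order $\mu^{-1}$.

\paragraph{Polynomial decay.}
Let $\lambda_\ell\asymp\ell^{-a}$ with $a>1$, and consider $kDPP(K)$ with $2\leq k\leq n/3$. Implied constants do not depend on $n$, $k$ or $\ell$. Comparison with an integral gives $d(\alpha)\lesssim\alpha^{-1/a}$, so $d(\alpha_k)\geq k-1$ implies $\alpha_k\lesssim k^{-a}$. Conversely,
\[
k+1\geq d(\alpha_{k+1})\geq\frac{(2k+2)\lambda_{2k+2}}{\lambda_{2k+2}+\alpha_{k+1}}
\]
implies $\alpha_{k+1}\geq\lambda_{2k+2}$. Hence $\rho_\ell\asymp k^{-a}$ and $q_\ell\asymp\min(1,\ell/k)^a$, and the terms $k\leq\ell\leq2k$ in \eqref{eq:delta} give $\delta\lesssim1/k$. We also have $S_r\asymp r^{a+1}k^{-a}$ for $r\leq k+1$. Since $\nu_\ell\leq\nu\leq k+1$ and $q_\ell\leq S_{\nu_\ell}<2q_\ell$, it follows that $\nu_\ell\asymp\min(\ell,k)^{a/(a+1)}$. Theorem~\ref{thm:kdpp} becomes
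\[
\E[F_{\alpha_k}(\bar f_m)]\leq\Big(1+O\Big(\frac1{k^2}+\frac{k^{a/(a+1)}}m\Big)\Big)F^\star_{\alpha_k}.
\]
The ensemble size needed for a fixed accuracy is thus sublinear in $k$.

Inequality \eqref{eq:local} and Proposition~\ref{prop:lower} also determine the worst-case error of one interpolator at each fixed smoothness $s\geq0$:
\[
\sup_V\ \sup_{\|\bm g\|\leq1}\E\|R_\cC K^s\bm g\|^2\asymp\max_\ell\lambda_\ell^{2s}\nu_\ell q_\ell\asymp\max\big\{k^{-a},\ k^{-2as+a/(a+1)}\big\}.
\]
The cases $s=1/2$ and $s=1$ give the rates $k^{-a^2/(a+1)}$ and $k^{-a}$, which~\cite{BBC23} obtains as upper bounds in the continuous setting. On finite ground sets, they cannot be improved from the spectrum alone.

\paragraph{Geometric decay.}
Let $\lambda_\ell=\zeta^\ell$ with $0<\zeta<1$ fixed, and consider $kDPP(K)$ with $k\leq n/3$. Then $\alpha_k\leq\zeta^k/(1-\zeta)$, so $S_r\leq\alpha_k\sum_{j\leq r}\lambda_j^{-1}\leq\zeta^{k-r}/(1-\zeta)^2$. As $q_n\geq1-k/n\geq2/3$, we get $k-O(1)\leq\nu\leq k+1$. Here the worst-case variance has the same order as for least squares with $k$ features~\cite{DW18}.

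\begin{thebibliography}{MDK20}
\small

\bibitem[BAT19]{BAT19}
S.~Barthelm\'e, P.-O.~Amblard and N.~Tremblay.
Asymptotic equivalence of fixed-size and varying-size determinantal point processes.
\emph{Bernoulli}, 2019. arXiv:1803.01576.

\bibitem[BBC20]{BBC20}
A.~Belhadji, R.~Bardenet and P.~Chainais.
Kernel interpolation with continuous volume sampling.
\emph{ICML}, 2020. arXiv:2002.09677.

\bibitem[BBC23]{BBC23}
A.~Belhadji, R.~Bardenet and P.~Chainais.
Signal reconstruction using determinantal sampling.
arXiv:2310.09437.

\bibitem[Dar64]{Dar64}
J.~N.~Darroch.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[DLM20]{DLM20}
M.~Derezi\'nski, F.~Liang and M.~W.~Mahoney.
Exact expressions for double descent and implicit regularization via surrogate random design.
\emph{NeurIPS}, 2020.

\bibitem[DM21]{DM21}
M.~Derezi\'nski and M.~W.~Mahoney.
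Determinantal point processes in randomized numerical linear algebra.
\emph{Notices of the AMS}, 68(1):34--45, 2021.

\bibitem[DW18]{DW18}
M.~Derezi\'nski and M.~K.~Warmuth.
Reverse iterative volume sampling for linear regression.
\emph{Journal of Machine Learning Research}, 19(23), 2018.

\bibitem[DY24]{DY24}
M.~Derezi\'nski and J.~Yang.
Solving dense linear systems faster than via preconditioning.
\emph{STOC}, 2024. arXiv:2312.08893.

\bibitem[EZ60]{EZ60}
S.~M.~Ermakov and V.~G.~Zolotukhin.
Polynomial approximations and the Monte-Carlo method.
\emph{Theory of Probability and Its Applications}, 5(4):428--431, 1960.

\bibitem[FSS20]{FSS20}
M.~Fanuel, J.~Schreurs and J.~A.~K.~Suykens.
Diversity sampling is an implicit regularization for kernel methods.
arXiv:2002.08616.

\bibitem[GS12]{GS12}
V.~Guruswami and A.~K.~Sinop.
Optimal column-based low-rank matrix reconstruction.
\emph{SODA}, 2012.

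\bibitem[KL22]{KL22}
A.~Kassel and T.~L\'evy.
On the mean projection theorem for determinantal point processes.
arXiv:2203.04628.

\bibitem[KT12]{KT12}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning}, 5, 2012.

\bibitem[MDK20]{MDK20}
M.~Mutn\'y, M.~Derezi\'nski and A.~Krause.
Convergence analysis of block coordinate algorithms with determinantal sampling.
\emph{AISTATS}, 2020.

\bibitem[Rhe26]{Rhe26}
K.~Rhee.
Exact calibration and sharp risk geometry for volume-sampled ridge regression.
arXiv:2610.07721.

\bibitem[RK20]{RK20}
A.~Rodomanov and D.~Kropotov.
A randomized coordinate descent method with volume sampling.
\emph{SIAM Journal on Optimization}, 30(3), 2020.

\bibitem[SFS20]{SFS20}
J.~Schreurs, M.~Fanuel and J.~A.~K.~Suykens.
Ensemble kernel methods, implicit regularization and determinantal point processes.
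arXiv:2006.13701.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

The constants $c_j$ are continuous at $\lambda_n=0$; for the kDPP this uses $k\leq n-1$. At $\lambda_n=0$ we have $\cJ\subseteq[n-1]$ almost surely. The right side of the proposition is therefore $\E_0[\tau]$, where the subscript refers to $\lambda_n=0$. By \eqref{eq:tau}, the upper limit of the left side is at most $\E_0[\tau]$. We construct matrices $V$ that approach this value.

Let $\bm z\in\mathbb R^{n-1}$ be a unit vector with no zero entry, let $0<\theta<\pi/2$, and take the rotation
\[
V=\begin{pmatrix}\I+(\cos\theta-1)\bm z\bm z^\top&-\sin\theta\,\bm z\\ \sin\theta\,\bm z^\top&\cos\theta\end{pmatrix}.
\]
At $\lambda_n=0$, the null space of $K$ is spanned by the last column $\bm v_n$, which has no zero entry. Every proper principal submatrix of $K$ is thus invertible, and each term $\Pr(\cC)\|R_\cC\bm v_n\|^2$ with $\cC\neq[n]$ is continuous at $\lambda_n=0$. The term $\cC=[n]$ vanishes for all $\lambda_n>0$. It suffices to show that the sum over $\cC\neq[n]$, evaluated at $\lambda_n=0$, comes arbitrarily close to $\E_0[\tau]$ for suitable $\theta$ and $\bm z$.

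Set $\lambda_n=0$, fix $\bm z$, and let $\theta\to0$. For $i,j<n$,
\[
K_{ij}=\lambda_i\bm 1_{i=j}+O(\theta^2),\qquad K_{jn}=\theta\lambda_jz_j+O(\theta^3),\qquad K_{nn}=\theta^2\sum_{j<n}\lambda_jz_j^2+O(\theta^4).
\]
Let $\bm b$ be the last coordinate vector. For $\cA\subseteq[n-1]$ we have $R_\cA\bm v_n=\bm b+O(\theta)$. The term $\cC=\cA$ therefore tends to $c_{|\cA|}\prod_{i\in\cA}\lambda_i$, and these limits sum to $1$.

Now let $\cC=\cA\cup\{n\}$, where $\cA'=[n-1]\setminus\cA$ is not empty. Put $\bm\xi=(K-KM_\cA K)\bm b$. This vector vanishes on $\cA$, and
\[
\xi_j=\theta\lambda_jz_j+O(\theta^3)\quad(j\in\cA'),\qquad \xi_n=\theta^2\sum_{j\in\cA'}\lambda_jz_j^2+O(\theta^4).
\]
The Schur complement formulas give
\[
\det K_{\cC\cC}=\xi_n\det K_{\cA\cA},\qquad R_\cC\bm v_n=R_\cA\bm v_n-\frac{(R_\cA\bm v_n)_n}{\xi_n}\,\bm\xi .
\]
Consequently,
\[
\Pr(\cC)\,\|R_\cC\bm v_n\|^2\ \longrightarrow\ c_{|\cA|+1}\Big(\prod_{i\in\cA}\lambda_i\Big)\frac{\sum_{j\in\cA'}\lambda_j^2z_j^2}{\sum_{j\in\cA'}\lambda_jz_j^2}.
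\]
Finally, take $z_j$ proportional to $\eta^j$ and let $\eta\to0$. The fraction tends to $\lambda_{\min\cA'}$, so the term tends to $\Pr_0(\cJ=\cA\cup\{\min\cA'\})$. A given set $\cJ\subseteq[n-1]$ has this form exactly when $\cA=\cJ\setminus\{j\}$ with $j<\tau$, which leaves $\tau-1$ choices. These terms thus sum to $\E_0[\tau-1]$ in the limit, and the total is $\E_0[\tau]$. \qed

\end{document}
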